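# Module decomposition of decision structures in linear time, with an extension to finite state machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A module of a control architecture is a part which the remainder can treat as a single action. Biggar, Zamani and Shames defined modules in decision structures, which generalise Behavior Trees, and found them in $O(n^2k)$ time for $n$ nodes and $k$ arc labels. We give a deterministic word-RAM algorithm running in $O(n+m)$ time, where $m$ is the number of arcs, for any number of labels. It computes the module decomposition (with one boundary case of its definition repaired), the essential complexity, and an equivalent generalised Behavior Tree if one exists. Afterwards, modules can be tested or listed, as intervals, in constant time each.

The method is a reduction to dominators, and it tolerates cycles. In a deterministic finite state machine with all states reachable, we represent all *thin* modules and nest them maximally in $O((\lambda+1)(n+m))$ time. Here $\lambda\le k$ is the largest number of single-label cycles, other than loops, through one state. This is linear for every fixed alphabet, where the earlier bound was quadratic. Without thinness, and with an unbounded alphabet, deciding whether a non-trivial module exists is NP-complete.

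## 1 Introduction

Large controllers are understood, tested and changed one part at a time. This works when each part meets the rest of the controller through a narrow interface. A designer who builds a controller as a hierarchy knows these parts in advance. When the controller is given as a flat graph, they have to be discovered.

Biggar, Zamani and Shames [3] made this problem precise for reactive control. Their *decision structures* are labelled acyclic graphs which include Teleo-Reactive programs (TRs), Decision Trees, Behavior Trees (BTs) and generalised Behavior Trees ($k$-BTs). A *module* has one entrance, and the node reached on leaving it depends only on the value it returns. Their central result is a canonical decomposition into modules, computed in $O(n^2k)$ time. They use it to recognise $k$-BTs, to measure complexity and to verify modifications locally. A subsequent paper [4] treats *thin* modules of finite state machines (FSMs), again in $O(n^2k)$ time.

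A decision structure can have $n(n+1)/2$ modules, so any method which starts by listing them takes quadratic time in the worst case. In this paper we avoid the list. We show that the condition on the exits of a module can be rewritten as a condition on entrances in a second graph, of linear size. Modules can then be read from the dominator tree of that graph.

Our contributions are the following.

1. The module decomposition of a decision structure can be computed in $O(n+m)$ time (Theorem 6.4). So can a representation of all its modules, its essential complexity, and an equivalent $k$-BT if there is one (Theorem 6.1 and Corollary 6.5). We also repair a case missed by the existence proof in [3].
2. For a deterministic FSM with all states reachable, a representation of all thin modules and a maximal hierarchy of them can be computed in $O(\min(\lambda+1,n)\,(n+m))$ time (Theorems 4.7 and 5.4). This never exceeds $O(n^2k)$. It is linear if $k$ is fixed, and also if the only single-label cycles are loops.
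3. If modules need not be thin and the number of labels is unbounded, detecting a non-trivial module is NP-complete, even for decision structures with loops added (Theorem 5.5).

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 gives the reduction to dominators. Section 5 applies it to FSMs and Section 6 to decision structures. Section 7 works through an example and Section 8 concludes. Algorithms and proofs are in the Appendix.

## 2 Related Work and Contributions

Modules in graphs go back to Gallai [7], and their decomposition can be found in linear time [11]. Those modules are defined by adjacency and differ from ours. Linear-time decompositions of flow graphs into single-entry, single-exit regions are also known [9, 15]. A module of a decision structure may have one exit for each label, and all of its nodes must agree on these exits.

To our knowledge, the best previous bounds for our problems are the $O(n^2k)$ bounds of [3, Theorem 6.6] and [4], together with $O(n^2)$ for recognising $k$-BTs when $k$ is fixed [3, Theorem 6.18]. The notion of thinness comes from [4]. We state the definition we use in full and rely on no result of that paper. Our representation of thin modules differs from its decomposition tree.

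The closest work in method is the acyclic-connected tree of Stefansson, Biggar and Johansson [13]. It nests the single-entry sets of an unlabelled graph in linear time, using the dominator tree and strong components among siblings. Section 5.1 adapts that construction. Their sets have no exit condition, and our main new step is to encode that condition, for all labels together, in $O(n+m)$ arcs.

Two smaller ideas are also borrowed. Describing a family of intervals by one bound at each endpoint follows Bergeron et al. [2]. Covering the complement of a sparse relation by shared ranges appears in Kulikov et al. [10].

## 3 Preliminaries

### 3.1 Mathematical notation

Graphs are directed, and $[a,b]$ denotes the integers from $a$ to $b$. In a rooted tree, each node counts as its own ancestor and descendant. In a graph whose nodes are all reachable from $s$, a node $v$ *dominates* $x$ if every path from $s$ to $x$ contains $v$. The dominators of $x$ are its ancestors in the *dominator tree*.

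### 3.2 Machines, decision structures and modules

**Definition 3.1.** A *machine* $Z$ is a graph with a node set $N$, a start node $s$ from which all nodes are reachable, and labelled arcs, such that the arcs out of each node have distinct labels. Loops and parallel arcs are allowed. A *decision structure* is an acyclic machine without parallel arcs.

A machine is thus a deterministic FSM whose transition function may be partial. We omit the actions labelling nodes, since modules do not depend on them. There are $n\ge2$ nodes, $m$ arcs and $k$ labels. The labels are $1,\dots,k$ and each is used, so $k\le m\le nk$.

An *$r$-arc* is an arc labelled $r$, and an *$r$-cycle* is a cycle of $r$-arcs, possibly a loop. The *$r$-walk* from $x$ follows $r$-arcs for as long as possible. We write $\lambda$ for the largest number of single-label cycles, other than loops, through one node. Distinct $r$-cycles are disjoint, so $\lambda\le k$.

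**Definition 3.2** (Modules [3, 4]). A set $X\subseteq N$ is *entered at* $v\in X$ if $s\notin X\setminus\{v\}$ and every arc with head in $X\setminus\{v\}$ has its tail in $X$. We call $v$ the *source* of $X$.

Such a set is a *module* if, whenever an $r$-arc leaves $X$ with head $z$, every node of $X$ has an $r$-arc with head in $X\cup\{z\}$. A module is *thin* if it contains no $r$-cycle for any label $r$ on an arc leaving it. The singletons and $N$ are the *trivial* modules.

In a decision structure this is Definition 6.3 of [3], and every module is thin.

Fix a depth-first search from $s$, with tree $T$ and parent function $p$. Name the nodes $1,\dots,n$ in order of decreasing finishing time. Then $s=1$ and $p(x)<x$. In a decision structure, every arc goes from a smaller node to a larger one.

For $x\in X$, the *exit* $e_r(x,X)$ is the first node outside $X$ on the $r$-walk from $x$. It is $\bot$ if there is no such node.

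**Lemma 3.3.** Let $X$ be entered at $v$.

- (a) Each $x\in X$ descends from $v$ in $T$, and the tree path from $v$ to $x$ lies in $X$. In particular $v=\min X$.
- (b) $X$ is a thin module if and only if $e_r(\cdot,X)$ is constant on $X$ for each $r$.
- (c) Suppose $X$ is a thin module and meets a thin module $Y$ with source $w\ge v$. Then $w\in X$, and $X\cup Y$ is a thin module with source $v$.

### 3.3 Algorithmic tools

We work on a word RAM with logarithmic word size, and use the following deterministic results.

- **(T1)** A dominator tree can be computed in linear time [1, 6].
- **(T2)** The strong components of a graph can be listed in topological order in linear time [14].
- **(T3)** A rooted tree with $t$ nodes and node weights in $[1,n]$ can be preprocessed in $O(t+n)$ time so that three queries take constant time: the nearest common ancestor of two nodes [8], the ancestor at a given depth [5], and a node of least weight on a path from a node to one of its ancestors.

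For the last query, give each edge the weight of its lower end and bucket-sort the edges. The tree of components formed by inserting them in decreasing order can be built in linear time [6]. A nearest common ancestor in that tree identifies a lightest edge on a path.

## 4 Reducing modules to dominators

Deleting loops changes neither entrances nor exits. By Lemma 3.3(b) it preserves thin modules, so in this section and Section 5.1 we assume there are no loops. Let $L(x)$ be the set of labels on arcs out of $x$.

### 4.1 Breaking cycles

The *leader* of a single-label cycle is its smallest node. Colour the nodes in increasing order. Give $v$ the least positive integer which is not the colour of a leader $c\ne v$ of a single-label cycle through $v$. The number $\chi$ of colours is at most $\min(\lambda+1,n)$, and the colouring takes linear time.

For each colour $j$, form a set $K_j$ containing one arc of each single-label cycle. Take the arc into the leader if the leader has colour $j$, and the arc out of the leader otherwise. If $\lambda=0$, there is one colour and $K_1$ is empty.

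**Lemma 4.1.** If $X$ is entered at a node of colour $j$, then each exit $e_r(x,X)$ is the same in $Z$ and in $Z-K_j$.

Fix $j$ for the moment, and let $P_r(x)$ be the $r$-walk from $x$ in $Z-K_j$. This is a finite path, and two such paths coincide from their first common node onwards.

### 4.2 Requirement sets

To force two nodes of $X$ to have the same exit, we require their walks to remain in $X$ until they meet. These walks may be long, but three nodes suffice to represent each.

For a path $P$ of $Z$, let $W(P)$ consist of its last node, its smallest node, and the node preceding the smallest on $P$, if there is one. Put $W(\emptyset)=\emptyset$.

**Lemma 4.2.** If $X$ is entered at some node, then $P\subseteq X$ if and only if $W(P)\subseteq X$.

We could compare the exits of each node with those of its parent in $T$. This is too expensive when the parent has many labels and many children, so we use a sibling where possible.

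List the children of $u$ in $T$ as $x_1,\dots,x_t$, in non-decreasing order of $|L(x_i)|$. Let $r_i$ label the tree arc to $x_i$.

- If $r_h\notin L(x_i)$ for some $h<i$, call $x_i$ *tied*. Its *partner* is $\mu(x_i)=x_h$, for the least such $h$.
- Otherwise call $x_i$ *free*, and put $\mu(x_i)=u$.

**Definition 4.3.** For $x\ne s$, the *requirement set* $R_j(x)$ consists of the following nodes.

- **(R1)** The partner $\mu(x)$, and the tail of every arc of $Z$ into $x$.
- **(R2)** The nodes of $W\big(P_r(x)\setminus P_r(\mu(x))\big)$ and $W\big(P_r(\mu(x))\setminus P_r(x)\big)$. Here $r$ ranges over $L(x)\cup L(\mu(x))$ if $x$ is tied, and over $L(x)$ if $x$ is free.
- **(R3)** If $x$ is free, the nodes of $W(P_r(p(x)))$ for each $r\in L(p(x))\setminus L(x)$.

Each difference in (R2) is an initial segment of a path, so $W$ is defined on it.

**Lemma 4.4.** Let $v\in X$ have colour $j$, and suppose $s\notin X\setminus\{v\}$. Then $X$ is a thin module with source $v$ if and only if $R_j(x)\subseteq X$ for every $x\in X\setminus\{v\}$.

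**Corollary 4.5.** If $\lambda=0$, a non-empty intersection of two thin modules is a thin module.

**Remark 1** (Why several colours are used). Corollary 4.5 can fail when $\lambda=1$. Take the $\mathbf a$-cycle $1\to2\to3\to1$, a $\mathbf b$-arc $2\to4$ and an $\mathbf a$-arc $4\to1$. Both $\{1,2,4\}$ and $\{2,3,4\}$ are thin modules. Their intersection has two different $\mathbf a$-exits, so it is not a module.

### 4.3 A sparse graph of requirements

The sets in (R3) may have more than linear total size, but siblings can share them. We add *auxiliary* nodes for this purpose, and call the nodes of $N$ *real*. A *link* is a path with at least one arc whose internal nodes are all auxiliary.

**Lemma 4.6.** For each $j$ we can construct, in $O(n+m)$ time, a graph $H_j$ on $N$ and some auxiliary nodes with these properties.

1. All nodes are reachable from $s$.
2. The auxiliary nodes induce an acyclic graph.
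3. For real $w$ and $x\ne s$, there is a link from $w$ to $x$ exactly when $w\in R_j(x)$.

**Theorem 4.7.** Let $v$ have colour $j$. A set $X\subseteq N$ containing $v$ is a thin module with source $v$ if and only if

- $s\notin X\setminus\{v\}$, and
- $X$ contains every real node which can reach $X\setminus\{v\}$ in $H_j-v$.

There is a largest such module, $M_v$, and it consists of the real nodes dominated by $v$ in $H_j$.

The graphs $H_1,\dots,H_\chi$ therefore represent all thin modules of $Z$. Building them takes $O(\chi(n+m))$ time.

## 5 Modularity in finite state machines

### 5.1 Complete hierarchies

We now nest thin modules inside one another as far as possible.

**Definition 5.1.** A *hierarchy* is a family of thin modules which includes the trivial ones, and in which any two members are nested or disjoint. We store it as a tree ordered by inclusion. It is *complete* if no union of at least two, but not all, children of a member is a thin module.

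Equivalently, no further thin module can be added to a complete hierarchy. In particular, it has a non-trivial member exactly when $Z$ has a non-trivial thin module.

For $x\ne s$, let $d(x)$ be the largest $v\ne x$ such that $x\in M_v$. Then $d(x)<x$, so $d$ is the parent function of a tree $D$ rooted at $s$.

**Lemma 5.2.** Each $M_v$ is the set of descendants of $v$ in $D$. The tree $D$ can be computed in $O(\chi(n+m))$ time.

Let $v$ have colour $j$. Define a graph $G_v$ on the children of $v$ in $D$. It has an arc $w'\to w$, for $w'\ne w$, when $R_j(x)$ meets $M_{w'}$ for some $x\in M_w$. We call its strong components *blocks*.

**Lemma 5.3.** For a set $S$ of children of $v$, the set $\{v\}\cup\bigcup_{w\in S}M_w$ is a thin module if and only if no arc of $G_v$ enters $S$ from outside. The blocks of all the graphs $G_v$ can be listed in topological order in $O(\chi(n+m))$ total time.

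Let $C_1,C_2,\dots$ be the blocks of $G_v$ in this order, and put
$$X_{v,0}=\{v\},\qquad X_{v,i}=X_{v,i-1}\cup\bigcup_{w\in C_i}M_w .$$
Let $\mathcal F$ be the family of all sets $X_{v,i}$.

**Theorem 5.4.** For every machine, $\mathcal F$ is a complete hierarchy, and it can be computed in $O(\min(\lambda+1,n)\,(n+m))$ time.

Since $\lambda\le k$ and $m\le nk$, this time is $O(nk\min(k,n))$.

### 5.2 Modules which are not thin

If $X$ is not required to be thin, two $r$-arcs leaving it can sometimes be reconciled by adding either one of their heads to $X$. This choice makes the problem hard.

**Theorem 5.5.** When the number of labels is part of the input, it is NP-complete to decide whether a machine has a non-trivial module. This holds even for machines which become decision structures when their loops are deleted.

These machines have $\lambda=0$, so Theorem 5.4 handles their thin modules in linear time.

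## 6 Modularity in decision structures

Throughout this section $Z$ is a decision structure. There is one colour, and we write $R$ for $R_1$.

### 6.1 Modules as intervals

For $x\ne s$, put $\rho(x)=\max R(x)$. Let $\theta(b)$ be the largest $x\in[2,b]$ with $\rho(x)>b$, or $1$ if there is none.

**Theorem 6.1.** Every module of $Z$ is an interval. For $a\le b$, the interval $[a,b]$ is a module if and only if $b\in M_a$ and $\theta(b)\le a$. After $O(n+m)$ preprocessing, an interval can be tested in constant time, and all modules can be listed as intervals in constant time each.

### 6.2 The module decomposition

Suppose a module is partitioned into modules. The *quotient* has one node for each part, and an $r$-arc between two distinct parts whenever $Z$ has one. A *uniform path* is a path with at least one arc, all of whose arcs have the same label.

The decomposition in [3] is recursive. At each step it takes either a partition into maximal proper submodules, or a longest uniform path quotient with at least two arcs. Lemma 6.11 of [3] asserts that one of these always exists, but it misses a case.

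**Remark 2** (The missing case). Take $\mathbf a$-arcs $1\to2\to3\to4$ and a $\mathbf b$-arc $1\to3$. The non-trivial modules are $[1,3]$ and $[3,4]$. They overlap, so there is no partition into maximal modules. Every partition into three or more modules has two quotient arcs out of $\{1\}$, so its quotient is not a path.

The repair is to allow paths with a single arc. Call $z\in[a+1,b]$ a *series point* of a module $[a,b]$ if both $[a,z-1]$ and $[z,b]$ are modules.

**Lemma 6.2.** Let $X$ be a module with at least two nodes.

1. If $X$ has series points, cutting at all of them gives a partition into modules whose quotient is a uniform path.
2. Every partition of $X$ into modules with a uniform path quotient is obtained by cutting at some of its series points.
3. If $X$ has no series point, its maximal proper submodules partition it.

**Definition 6.3.** The *module decomposition* of $Z$ is the following tree, with root $N$. The children of a non-singleton $X$ are the parts given by Lemma 6.2(1) if $X$ has a series point, and by Lemma 6.2(3) otherwise.

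In the first case the children form the unique finest partition with a uniform path quotient. In the second they are the maximal proper submodules. Hence the tree does not depend on the numbering of the nodes.

**Theorem 6.4.** The module decomposition of a decision structure, with all its quotients, can be computed in $O(n+m)$ time. It equals the decomposition of [3] whenever the latter is defined.

### 6.3 Recognition and essential complexity

The decision structure of a $k$-BT can be described recursively [3, Section 5]. A leaf gives one node. For a root operator $*_r$ with subtrees $T_1,\dots,T_t$, take the structures of the subtrees. Then, for $i<t$, give each node of $T_i$ which lacks an $r$-arc an $r$-arc to the source of $T_{i+1}$. A decision structure is *equivalent* to the $k$-BT if it is isomorphic to this labelled graph. BTs and TRs are the cases of at most two labels and of one label.

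Following McCabe [12], the *cyclomatic complexity* of a decision structure with $n'$ nodes, $m'$ arcs and $\sigma$ sinks is $m'+\sigma-n'+1$. The *essential complexity* of $Z$ is the largest cyclomatic complexity of a quotient in its module decomposition [3].

**Corollary 6.5.** In $O(n+m)$ time we can compute the essential complexity of $Z$, decide whether $Z$ is equivalent to a $k$-BT, BT or TR, and construct the equivalent tree when it exists.

## 7 Illustrative Example

Consider the structure of Remark 2, with $T$ the path $1,2,3,4$. Every node other than $1$ is free, and we obtain the following values.

| $x$ | $R(x)$ | $d(x)$ | $\theta(x)$ |
|---|---|---|---|
| 2 | $\{1,3\}$ | 1 | 2 |
| 3 | $\{1,2\}$ | 1 | 1 |
| 4 | $\{3,4\}$ | 3 | 1 |

The requirement $3\in R(2)$ comes from (R3). Node $2$ has no $\mathbf b$-arc, so a module containing $1$ and $2$ must contain the whole $\mathbf b$-walk from $1$. Thus $\{2,3\}$ is a block, and the only non-trivial member of $\mathcal F$ is $M_3=[3,4]$. Theorem 6.1 also finds $[1,3]$, and rejects $[1,2]$ because $\theta(2)>1$.

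The only series point of $[1,4]$ is $4$, so the root of the decomposition has children $[1,3]$ and $\{4\}$. The module $[1,3]$ has no series point and splits into singletons. Its quotient has cyclomatic complexity $2$, which is therefore the essential complexity.

## 8 Conclusions and future work

We have shown that the modules of a decision structure can be represented and decomposed in time linear in its size. The same reduction handles thin modules of FSMs, in linear time whenever $\lambda$ is bounded. We have not removed the factor $\lambda+1$ for general FSMs, and Remark 1 shows that doing so requires more than one system of requirement sets. It would also be useful to maintain the decomposition under edits, since the verification method of [3] proceeds by repeated local changes.

## A Algorithms

**Algorithm 1: FindHierarchy.** The input is a machine.

1. Delete loops, then number and colour the nodes.
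2. For each colour $j$, construct $H_j$ and its dominator tree.
3. Combine the dominator trees to obtain $D$ (Lemma 5.2).
4. List the blocks of each $G_v$ in topological order (Lemma 5.3).
5. Return $\mathcal F$, where $X_{v,i}$ has children $X_{v,i-1}$ and $M_w$ for $w\in C_i$.

**Algorithm 2: Decompose$(a,b)$.** The input is a module $[a,b]$ of a decision structure for which $D$, $\mathcal F$ and $\theta$ are known. The first call is on $[1,n]$.

1. If $a=b$, return a leaf.
2. Find the nodes $z\ne a$ on the path from $a$ to $b$ in $D$ which satisfy $\theta(z-1)\le a$.
3. If there are any, cut $[a,b]$ at all of them.
4. Otherwise, let $Y$ be the smallest member of $\mathcal F$ containing $[a,b]$. Partition $[a,b]$ by intersecting it with the children of $Y$.
5. Recurse on each part.

## B Proofs

### B.1 Section 3 proofs

*Proof of Lemma 3.3.* (a) A node of $X\setminus\{v\}$ is not $s$, and its parent lies in $X$. So climbing $T$ from $x$ stays in $X$ until it reaches $v$.

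(b) Let $X$ be a thin module. If no $r$-arc leaves $X$, all $r$-exits are $\bot$. If one leaves with head $z$, then an $r$-walk can neither stop nor cycle in $X$, and can leave only at $z$.

Conversely, suppose the exits are constant and an $r$-arc leaves $X$ with head $z$. Then every $r$-walk from $X$ first leaves $X$ at $z$. So every node of $X$ has an $r$-arc into $X\cup\{z\}$, and $X$ contains no $r$-cycle.

(c) Take $x\in X\cap Y$. Both $v$ and $w$ are ancestors of $x$ in $T$, and $v\le w$. So $w$ lies on the tree path from $v$ to $x$, and $w\in X$ by (a).

Put $U=X\cup Y$. Each node of $U\setminus\{v\}$ lies in $X\setminus\{v\}$ or in $Y\setminus\{w\}$, so $U$ is entered at $v$. The $r$-walks from nodes of $X$ either all stay in $X$ or all leave it at the same node. Hence $e_r(\cdot,U)$ is constant on $X$. Likewise it is constant on $Y$. As $X$ meets $Y$, it is constant on $U$. ∎

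### B.2 Section 4 proofs

*Proof of Lemma 4.1.* Let $v$ be the source of $X$. The exits agree unless the $r$-walk from $x$, before leaving $X$, reaches the tail $y$ of an $r$-arc in $K_j$. In that case the exit in $Z-K_j$ is $\bot$. It suffices to show that the $r$-cycle $C$ through $y$ lies in $X$.

Travelling backwards around $C$ from $y$, we stay in $X$ at least until we meet $v$. If $v\notin C$, we are done. If $v$ is the leader of $C$, the chosen arc is $y\to v$, so $v$ is the last node met and we are again done. In the remaining case $v$ lies on $C$ and is not its leader. Then the leader does not have colour $j$, so it is $y$. This gives $y<v=\min X$, which is impossible. ∎

*Proof of Lemma 4.2.* Write $P=(u_1,\dots,u_t)$, with smallest node $u_i$, and suppose $W(P)\subseteq X$. The source of $X$ is at most $u_i$, so it is not $u_h$ for any $h\ne i$. For such $h>1$, it follows that $u_h\in X$ implies $u_{h-1}\in X$. Working backwards from $u_t$ gives $u_i,\dots,u_t\in X$. If $i>1$, working backwards from $u_{i-1}$ gives the rest of $P$. The converse is immediate. ∎

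*Proof of Lemma 4.4.* Either side of the equivalence implies that $X$ is entered at $v$, so assume this. By Lemma 4.1 we may read exits along the paths $P_r$.

(*Claim: for $x,y\in X$, we have $e_r(x,X)=e_r(y,X)$ if and only if both $P_r(x)\setminus P_r(y)$ and $P_r(y)\setminus P_r(x)$ lie in $X$.*) If both exits are $\bot$, both paths lie in $X$. If both are $z$, the paths lie in $X$ before $z$ and coincide from $z$ onwards. Conversely, if both differences lie in $X$, then either path can leave $X$ only on their common final segment, so the exits agree.

(*Claim: if $x\in X\setminus\{v\}$ and $\mu(x)\in X$, then the nodes in (R2) and (R3) all lie in $X$ if and only if $x$ and $\mu(x)$ have the same exit for every label.*) For labels in (R2), use the first claim and Lemma 4.2. For a label $r$ in (R3), we have $e_r(x,X)=\bot$ and $\mu(x)=p(x)$. The exits then agree exactly when $P_r(p(x))\subseteq X$, and Lemma 4.2 applies again. Any other label occurs at neither node, so both exits are $\bot$.

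($\Rightarrow$) Let $X$ be a thin module and $x\in X\setminus\{v\}$. All tails of arcs into $x$ lie in $X$, including $p(x)$. Suppose $x$ is tied, and let $r$ label the tree arc to $\mu(x)$. Then $r\notin L(x)$, so $e_r(p(x),X)=e_r(x,X)=\bot$. Therefore $\mu(x)\in X$, whether $x$ is tied or free. The second claim now gives $R_j(x)\subseteq X$.

($\Leftarrow$) By (R1) and the second claim, each $x\in X\setminus\{v\}$ has its partner in $X$, with the same exits. Applying $\mu$ moves to an earlier sibling or to the parent, so it cannot be repeated forever. Starting from any node of $X$, we must therefore reach $v$. Every node of $X$ has the same exits as $v$, and Lemma 3.3(b) applies. ∎

*Proof of Corollary 4.5.* Let $X$ and $Y$ have sources $v\le w$. By Lemma 3.3(c), $w\in X\cap Y$. Every other node $x$ of $X\cap Y$ exceeds $w$, so it is the source of neither module. There is only one colour, so Lemma 4.4 gives $R_1(x)\subseteq X\cap Y$. Apply that lemma to $X\cap Y$. ∎

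*Proof of Lemma 4.6.* Insert an arc $w\to x$ for every node $w$ required by $x$ under (R1) or (R2). There are at most $n+m$ arcs from (R1). A tied node has $|L(\mu(x))|\le|L(x)|$, so (R2) involves at most $2|L(x)|$ labels for any $x$. Each label contributes at most six arcs, giving at most $12m$ in total.

For (R3), fix a node $u$, and let $y_1,\dots,y_f$ be its free children in the chosen order.

- Create an auxiliary node $g_{a,b}$ for each $1\le a\le b\le f$. Give it an arc to $y_a$ and, if $a<b$, an arc to $g_{a+1,b}$. Then $g_{a,b}$ has links to exactly the real nodes $y_a,\dots,y_b$.
- For each $r\in L(u)$, split $\{i:r\notin L(y_i)\}$ into maximal intervals $[a,b]$. For each interval, insert arcs from the nodes of $W(P_r(u))$ to $g_{a,b}$.

The resulting links realise (R3) exactly. The graph contains $T$, so all real nodes are reachable from $s$. Delete any unreachable auxiliary nodes. The three stated properties now hold.

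(*Claim: the graph has linear size.*) A free child carries the label of the tree arc to each earlier sibling. These labels are distinct, so $|L(y_i)|\ge i-1$. The number of auxiliary nodes created at $u$ is therefore
$$\sum_{i=1}^f i\le\sum_{i=1}^f\big(|L(y_i)|+1\big).$$
A label $r$ gives at most $1+|\{i:r\in L(y_i)\}|$ intervals. So at most $|L(u)|+\sum_i|L(y_i)|$ intervals are used at $u$. Summed over $u$, both bounds are $O(n+m)$.

(*Claim: it can be built in linear time.*) One radix sort orders all lists of children. To find $\mu(x_i)$, mark $L(x_i)$ in an array indexed by labels, scan $r_1,\dots,r_{i-1}$ until an unmarked label appears, and clear the marks. This takes $O(|L(x_i)|+1)$ time. The intervals are found by grouping the pairs $(r,i)$ with $r\in L(y_i)$ by label.

It remains to evaluate $W$ on $O(n+m)$ paths. Form a forest on the pairs $(r,x)$ for which $x$ is an end of an $r$-arc or $P_r(x)$ occurs in (R2). There are $O(n+m)$ pairs, which we index by radix sorting. The parent of $(r,x)$ is $(r,x')$, where $x'$ follows $x$ on $P_r(x)$, if there is such a node. Add a common root, and give $(r,x)$ weight $x$.

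Now $P_r(x)\setminus P_r(y)$ is the path from $(r,x)$ up to, but excluding, its nearest common ancestor with $(r,y)$. The whole of $P_r(x)$ is the path up to, but excluding, the root. By (T3), the last node of such a path, its smallest node and that node's predecessor are found in constant time. ∎

*Proof of Theorem 4.7.* A path between real nodes of $H_j$ is a sequence of links. So the second condition holds exactly when $R_j(x)\subseteq X$ for all $x\in X\setminus\{v\}$, as one sees by following the path backwards link by link. Lemma 4.4 gives the characterisation.

For $v=s$, the largest module is $N$, and $s$ dominates every node. For $v\ne s$, the two conditions prevent $s$ from reaching $X\setminus\{v\}$ in $H_j-v$. Thus $v$ dominates every node of $X$. Conversely, if a real node can reach, in $H_j-v$, a node unreachable from $s$, then it is itself unreachable from $s$ in $H_j-v$. So the real nodes dominated by $v$ satisfy both conditions. ∎

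### B.3 Section 5 proofs

*Proof of Lemma 5.2.* If $w\in M_v$, then $M_v\cup M_w$ is a thin module with source $v$ by Lemma 3.3(c). Hence $M_w\subseteq M_v$. In particular $M_x\subseteq M_{d(x)}$, so all descendants of $v$ in $D$ lie in $M_v$.

Conversely, let $x\in M_v\setminus\{v\}$. Then $v\le d(x)$, and both $M_v$ and $M_{d(x)}$ contain $x$. Lemma 3.3(c) gives $d(x)\in M_v$. Since $d(x)<x$, induction shows that $x$ descends from $v$.

To compute $d$, build the dominator tree of each $H_j$ by (T1). One traversal finds, for every real $x$, its largest proper dominator among the real nodes of colour $j$, if any. By Theorem 4.7, $d(x)$ is the maximum of these candidates over $j$. ∎

*Proof of Lemma 5.3.* Let $v$ have colour $j$. By Lemma 4.4, $R_j(x)\subseteq M_v$ for all $x\in M_v\setminus\{v\}$. The sets $M_w$, over children $w$ of $v$, partition $M_v\setminus\{v\}$. The first assertion is therefore a restatement of Lemma 4.4.

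For the second, we treat all nodes of colour $j$ together, without constructing the graphs $G_v$. For an auxiliary node $g$ of $H_j$, let $I(g)$ be the non-empty set of real nodes with a link to $g$. Let $\pi(g)$ be the nearest common ancestor of $I(g)$ in $D$. It is the nearest common ancestor of the real in-neighbours of $g$ and the nodes $\pi(g')$ for its auxiliary in-neighbours $g'$. So all values $\pi(g)$ can be computed in linear time, in topological order.

Attach each $g$ to $D$ as a leaf below $\pi(g)$, giving a tree $D_j$. Every in-neighbour of $g$ descends from $\pi(g)$ in $D_j$.

Consider an arc $y\to z$ of $H_j$ for which neither end is an ancestor of the other in $D_j$. *Project* it to the arc $y'\to z'$, where $y'$ and $z'$ are the children of their nearest common ancestor which lie above $y$ and $z$. Let $G'_v$ be the graph of projected arcs on the children of $v$ in $D_j$. By (T3), all these graphs are built in $O(n+m)$ time.

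(*Claim: for distinct real children $w',w$ of $v$, there is an arc $w'\to w$ in $G_v$ if and only if there is a link from $w'$ to $w$ in $G'_v$.*)

Suppose $y,g_1,\dots,g_t,x$ is a link in $H_j$, with $y\in M_{w'}$ and $x\in M_w$. If $t=0$, it projects to $w'\to w$. Otherwise
$$y\in I(g_1)\subseteq\dots\subseteq I(g_t)\subseteq R_j(x)\subseteq M_v .$$
So the nodes $\pi(g_i)$ move weakly upwards along the path from $y$ to $v$ in $D$. An initial segment of the $g_i$ lies below $w'$, and the rest are children of $v$. The link thus projects to a link from $w'$ to $w$.

Conversely, take a link from $w'$ to $w$ in $G'_v$. Its first arc comes from an arc of $H_j$ whose tail descends from $w'$. That tail either lies in $M_{w'}$, or is an auxiliary node $g$ with $\emptyset\ne I(g)\subseteq M_{w'}$. Its last arc comes from an arc entering the subtree of $w$ from outside. The head of that arc is real, because an auxiliary node in this subtree has all its in-neighbours in the subtree. Any intermediate arcs are arcs of $H_j$, since auxiliary nodes are leaves. Together these give a link in $H_j$ from $M_{w'}$ to $M_w$, proving the claim.

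Hence $G_v$ and $G'_v$ have the same reachability relation on real nodes. Apply (T2) to $G'_v$, delete the auxiliary nodes from its components, and discard empty sets. This lists the blocks in topological order, in $O(n+m)$ time per colour. ∎

*Proof of Theorem 5.4.* Every $X_{v,i}$ is a thin module by Lemma 5.3, and the last one for each $v$ is $M_v$. For $i\ge1$, the set $X_{v,i}$ is the disjoint union of $X_{v,i-1}$ and the sets $M_w$ with $w\in C_i$. So $\mathcal F$ is a hierarchy with these sets as children. Its tree has $O(n)$ nodes, and the time bound follows from Lemmas 4.6, 5.2 and 5.3.

Suppose a thin module $Y$ is a union of at least two, but not all, children of $X_{v,i}$.

If $v\notin Y$, then the source of $Y$ is its smallest node, which is some $w\in C_i$. Hence $Y\subseteq M_w$, contradicting the presence of two children.

If $v\in Y$, then $Y$ consists of $X_{v,i-1}$ and the sets $M_w$ for a non-empty proper subset of $C_i$. Since $C_i$ is strongly connected, an arc of $G_v$ enters that subset from the rest of $C_i$. This contradicts Lemma 5.3. ∎

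*Proof of Theorem 5.5.* A proposed module can be checked in polynomial time. For hardness we reduce from 3-SAT. Given a formula, create

- nodes $s,g,h$;
- nodes $x,\bar x,f_x$ for each variable $x$;
- nodes $c_0,c_1,c_2,c_3$ for each clause $c$.

For distinct nodes $t,u\ne s$, say that $t$ *forces* $u$ in any of three cases: $u\in\{g,h\}$; $t=f_x$ for some $x$; or $t=c_i$ with $i\ge1$ and $u$ is the $i$th literal of $c$.

The labels are given below. For each label, every node which is neither a listed tail nor listed in the last column receives a loop.

| Label | Arcs | Nodes with no arc of this label |
|---|---|---|
| $\alpha_u$, for $u\ne s$ | $s\to u$ | those which force $u$ |
| $\beta_x$ | $x\to f_x$ | $\bar x$ |
| $\gamma_c$ | $g\to c_1$ and $h\to c_0$ | none |
| $\delta_c$ | $g\to c_2$ and $c_0\to c_3$ | none |

The machine has polynomial size. Without its loops it is a decision structure with source $s$.

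Let $X$ be a non-trivial module. It has a node other than its source, and that node receives an arc from $s$, so $s\in X$. The labels $\alpha_u$ then make $X$ closed under forcing. Thus $g,h\in X$, and no $f_x$ lies in $X$, since $X\ne N$. The label $\beta_x$ now prevents $X$ from containing both $x$ and $\bar x$.

For each clause $c$, the label $\gamma_c$ puts $c_1$ or $c_0$ in $X$. If $c_0\in X$, then $\delta_c$ puts $c_2$ or $c_3$ in $X$. By forcing, $X$ contains a literal of $c$. So the literals in $X$ extend to a satisfying assignment.

Conversely, take a satisfying assignment. Let $X$ contain $s,g,h$ and the true literals. For each clause $c$, choose a true literal, and add $\{c_1\}$, $\{c_0,c_2\}$ or $\{c_0,c_3\}$ according to whether it is the first, second or third.

This set is non-trivial, is entered at $s$, and is closed under forcing. For each label, at most one arc leaves $X$. If an $\alpha_u$-arc leaves, no node of $X$ forces $u$. If a $\beta_x$-arc leaves, then $\bar x\notin X$. Every node has a $\gamma_c$-arc and a $\delta_c$-arc. So whenever a label leaves $X$, all nodes of $X$ have an arc with that label, and $X$ is a module. ∎

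### B.4 Section 6 proofs

*Proof of Theorem 6.1.* (*Claim: modules are intervals.*) Let $X$ be a module with source $v$, and let $q$ be its first node to finish in the search. By Lemma 3.3(a), $v$ is its last node to finish.

Any node outside $X$ which is reachable from $v$ is reachable from an exit of $X$. By Lemma 3.3(b) it is reachable from $q$. Since $Z$ is acyclic, it finishes before $q$. On the other hand, a node finishing between $q$ and $v$ descends from $v$ in $T$. Such a node must therefore lie in $X$, proving the claim.

If $[a,b]$ is a module, then $b\in M_a$. Lemma 4.4 gives $\rho(x)\le b$ for $a<x\le b$, which says that $\theta(b)\le a$.

Conversely, suppose $b\in M_a$ and $\theta(b)\le a$. The module $M_a$ is an interval starting at $a$, so it contains $[a,b]$. For $a<x\le b$, we have $R(x)\subseteq M_a$ and $\rho(x)\le b$. Hence $R(x)\subseteq[a,b]$, and Lemma 4.4 applies.

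To compute $\rho$, propagate maxima through the auxiliary nodes of $H_1$ in topological order. To compute $\theta$, scan $b=2,\dots,n$ with a stack. Push $b$, then pop while the top node $x$ has $\rho(x)\le b$. The remaining top node is $\theta(b)$, with value $1$ if the stack is empty. A popped node cannot qualify for any later $b$, so this is correct and takes $O(n)$ time.

The condition $b\in M_a$ is an ancestor test in $D$. To list the modules ending at $b$, climb $D$ from $b$ and report $[a,b]$ for as long as the current node $a$ is at least $\theta(b)$. ∎

*Proof of Lemma 6.2.* Write $X=[a,b]$. We use the following observation. If $a<z\le b$, a walk from $[z,b]$ stays in that interval until it leaves $X$. Thus $[z,b]$ has constant exits, and it is a module whenever it is entered at $z$.

(1) Let $z_1<\dots<z_t$ be the series points, and let $X_0,\dots,X_t$ be the parts. Each part is a module by Corollary 4.5. An arc from $X_{i-1}$ to a later part enters the module $[z_i,b]$, so its head is $z_i$.

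Some arc goes from $X_{t-1}$ to $z_t$, say with label $r$. As $[a,z_t-1]$ is a module, the $r$-walk from $a$ reaches $z_t$. So each consecutive pair of parts is joined by an $r$-arc.

If a label occurs on an arc from $X_{i-1}$ to $z_i$, then the largest node of $X_{i-1}$ has an arc to $z_i$ with that label. There are no parallel arcs, so $r$ is the only such label. The quotient is a uniform path.

(2) Let a partition have a uniform path quotient with label $r$. Its parts are intervals, and arcs go forwards, so the path visits them in increasing order. Let $z$ be the source of a part other than the first. Then $[z,b]$ is entered at $z$, so it is a module.

The interval $[a,z-1]$ is entered at $a$. An $r$-walk from it passes through successive parts and leaves at $z$. No arc with another label joins distinct parts, so its other exits are those of $X$. Thus it too is a module, and $z$ is a series point.

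(3) The maximal proper submodules cover $X$, since singletons are modules. Suppose two of them meet. Their union is a module by Lemma 3.3(c), so it is $X$. They therefore have the form $[a,y]$ and $[w,b]$, with $a<w\le y<b$.

Every arc from $w-1$ with head in $X$ has head $w$, so there is at most one such arc. Suppose an $r$-arc goes from $[a,y]$ to $[y+1,b]$. Since $[a,y]$ is a module, the $r$-walk from $w-1$ leaves it at the same head. That walk must begin with the arc from $w-1$ to $w$.

Consequently all arcs from $[a,y]$ to $[y+1,b]$ have the same label, and hence the same head. The tree arc into $y+1$ is one of them, so this head is $y+1$. Thus $[y+1,b]$ is a module and $y+1$ is a series point, a contradiction. ∎

*Proof of Theorem 6.4.* Compute $D$, $\mathcal F$ and $\theta$ in $O(n+m)$ time, and run Algorithm 2. Consider a call on a module $X=[a,b]$ with $a<b$.

(*Claim: step 2 finds the series points.*) Let $a<z\le b$. Since $z-1\in M_a$, Theorem 6.1 shows that $[a,z-1]$ is a module exactly when $\theta(z-1)\le a$. Since $\theta(b)\le a<z$, it shows that $[z,b]$ is a module exactly when $z$ is an ancestor of $b$ in $D$. These are the conditions in step 2.

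Give each $z\ne s$ weight $\theta(z-1)$ in $D$. Use (T3) to find a lightest node on the relevant path. Stop if its weight exceeds $a$, and otherwise report it and search the two remaining subpaths. This lists $t$ series points, in order, in $O(t+1)$ time.

(*Claim: step 4 finds the maximal proper submodules.*) The module $X$ meets at least two children of $Y$. Adding the children it meets to $X$, one at a time, shows by Lemma 3.3(c) that their union is a module. As $\mathcal F$ is complete, $X$ meets every child. The resulting parts are modules by Corollary 4.5.

No union of at least two, but not all, of these parts is a module. Otherwise, adding the corresponding children of $Y$ would again contradict completeness. By Lemma 6.2(3), the maximal proper submodules of $X$ are disjoint. Each part lies in one of them, so each of them is a union of parts, and therefore a single part.

Members of $\mathcal F$ are intervals, so $Y$ is the nearest common ancestor of the leaves $a$ and $b$. Thus every call takes time proportional to the number of parts it produces. The output tree has $n$ leaves and at least two children at each internal node, so these calls take $O(n)$ time in total.

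An arc $x\to y$ of $Z$ contributes to just one quotient, at the nearest common ancestor of the leaves $x$ and $y$ in the output tree. By (T3), we find that node and the two relevant children in constant time. One radix sort removes duplicate arcs. All quotients are therefore built in $O(n+m)$ time.

(*Claim: the result agrees with [3].*) The modules of the structure induced by a module $X$ are exactly the modules of $Z$ contained in $X$ [3, Lemma 6.14]. So it suffices to compare the two rules on $X$. If the rule of [3] selects a longest uniform path, Lemma 6.2(1) and (2) show that it selects our partition.

Suppose instead that it selects a partition into maximal proper submodules. If $X$ has no series point, this is our partition. If $z$ is a series point, maximality implies that the part containing $a$ contains $[a,z-1]$, and the part containing $b$ contains $[z,b]$. These two parts are proper, hence distinct, so they equal those intervals. It follows that $z$ is the only series point, and the rules again agree. ∎

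*Proof of Corollary 6.5.* Essential complexity is obtained by counting the nodes, arcs and sinks of the quotients. For recognition, we show that $Z$ is equivalent to a $k$-BT exactly when every quotient in its module decomposition is a uniform path.

Suppose a quotient is a uniform path labelled $r$. Each part but the last has the source of the next part as its $r$-exit. Thus each of its nodes without an internal $r$-arc has an $r$-arc to that source, and there are no other arcs between parts. This is the construction for $*_r$ in Section 6.3. If all quotients are uniform paths, labelling the internal nodes of the decomposition by these operators gives an equivalent $k$-BT.

Conversely, suppose $Z$ comes from a $k$-BT. Each operator is associative, so we may assume that every internal node has at least two children and that its operator differs from its parent's. Let the root be $*_r$. Its subtrees give modules with a uniform path quotient labelled $r$. By Lemma 6.2, their boundaries are series points, and only $r$-arcs cross any series point of $N$.

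Suppose another series point lay inside a subtree, whose root is $*_{r'}$ with $r'\ne r$. By Corollary 4.5 it would be a series point of that subtree. Lemma 6.2, applied to the subtree, would give an $r'$-arc crossing it, a contradiction. So the children of $N$ in the decomposition are precisely these subtrees, and induction completes the argument.

The condition on quotients can be checked in linear time. For BTs and TRs, we also count the labels. ∎
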